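# A Short Proof that Exploitation Suffices in Apprenticeship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the control of an unknown system for which a teacher's demonstrations are available. Abbeel and Ng (2005) showed that a learner who repeatedly fits a model, and runs a near-optimal policy for that model, nearly matches the teacher after polynomially many trials. Their proof handles finite-state and linearly parameterized systems separately, and for the latter it needs several martingales, a covering argument and an online regret bound. In this paper, we prove their theorem for both classes with one short argument, leaving the algorithm and the assumptions unchanged. We also find that $2d$ iterations suffice, where $d$ is the number of state-action pairs or the combined dimension of state and input. The proof rests on one application of Markov's inequality and one comparison of determinants.

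## 1. Introduction

A common way to control a Markov decision process (MDP) with unknown dynamics is to estimate a model from data and plan in that model. The difficulty is that the model may be wrong wherever data are scarce. Algorithms such as $E^3$ (Kearns & Singh, 2002) therefore steer the system into unfamiliar states, which can be dangerous on physical hardware.

Abbeel and Ng (2005) proved that, to compete with a teacher, an initial set of demonstrations makes such exploration unnecessary. Their algorithm is simple, but its analysis takes more than two dozen auxiliary results. Most of the effort goes into the dependence among the training samples: each state depends on earlier noise, and each policy depends on earlier trials. For linearly parameterized systems, they use Azuma's inequality, optional stopping and a cover of the parameter space to show that the model stays accurate for the teacher. A second argument, built on a regret bound for Bayesian prediction, limits how often the learner meets a large model error.

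In this paper, we replace both arguments, together with the separate treatment of finite MDPs. The main observation is that the transitions taken *at one time step, across the trials of one policy*, form an ordinary regression problem with independent noise. Least squares can fit only a $d$-dimensional part of the noise in each such block. Its total error is therefore controlled by the number of blocks, however large they are and however they depend on one another. This crude bound is enough, because only $2d$ iterations need to be examined.

Previous work has given short analyses of related algorithms. Ross and Bagnell (2012), and later Vemula et al. (2023), reduce model-based reinforcement learning to no-regret learning. Their algorithms draw half of the data in every iteration from an exploration distribution, such as the teacher's, whereas here the teacher is observed only at the start. Kakade et al. (2020) analyze an optimistic algorithm for linearly parameterized dynamics, building on the self-normalized martingale inequality of Abbasi-Yadkori, Pál and Szepesvári (2011). That inequality is the standard modern tool for dependent regression data, and would be the natural way to shorten the original proof. Our argument needs neither it nor any other martingale result.

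Several of our ingredients are borrowed. The Simulation Lemma goes back to Kearns and Singh (2002), and the final comparison of utilities is that of Abbeel and Ng. Bounding a ratio of quadratic forms by a ratio of determinants appears in Abbasi-Yadkori et al. (2011). That $O(d)$ polynomially large batches suffice in such an argument is the batched elliptical potential lemma of Huang et al. (2022), the closest precedent for Section 6.3. Projecting the noise is the textbook analysis of fixed-design regression, and independence across trials at a fixed time is used in system identification by Dean et al. (2020) and Zheng and Li (2020). Our contribution is to apply the projection block by block to the pooled, adaptively collected data, and to show that this yields the whole theorem. We prove each of these ingredients in the form in which we use it.

## 2. Preliminaries

An MDP $M=(S,\mathcal A,T,H,D,R)$ has states $S$, actions $\mathcal A$, transition probabilities $T=\{P(\cdot|s,a)\}$, a horizon $H\ge1$, an initial distribution $D$, and a reward function $R:S\to[0,R_{\max}]$. Policies may be randomized and may depend on time. A *trial* of a policy is a trajectory $s_0,a_0,\dots,s_H$ generated with fresh randomness. Its return $\sum_{t=0}^HR(s_t)$ lies in $[0,\bar R]$, where $\bar R=(H+1)R_{\max}$. The utility $U_M(\pi)$ is the expected return.

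We write $d_{\rm var}(P,Q)=\frac12\int|P-Q|$ for the variational distance. The next two facts are standard, and Appendix A proves each in a few lines.

**Lemma 1** (Simulation Lemma). *Let $\hat M$ be obtained from $M$ by replacing the transition probabilities $P$ with $\hat P$. Then for every policy $\pi$,*

$$|U_{\hat M}(\pi)-U_M(\pi)|\le\bar R\sum_{t=0}^{H-1}\mathrm E\big[d_{\rm var}\big(P(\cdot|s_t,a_t),\hat P(\cdot|s_t,a_t)\big)\,\big|\,\pi,M\big].$$

**Proposition 2.** *For all $\mu_1,\mu_2$ and $\sigma>0$,*

$$d_{\rm var}\big(\mathcal N(\mu_1,\sigma^2I),\mathcal N(\mu_2,\sigma^2I)\big)\le\frac{\|\mu_1-\mu_2\|_2}{\sqrt{2\pi}\,\sigma}.$$

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\rm F}$ denote the Frobenius inner product and norm. We write $G\preceq G'$ if $G'-G$ is positive semidefinite. For $G\succeq0$ we set $\|\Delta\|_G^2=\mathrm{tr}(\Delta^\top G\Delta)$, which is monotone in $G$.

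## 3. Problem description

The learner knows all of $M$ except $T$. The dynamics belong to one of the two classes of Abbeel and Ng (2005).

- **Discrete dynamics.** Both $S$ and $\mathcal A$ are finite, and $T$ is arbitrary. We set $d=|S||\mathcal A|$ and $\mathcal T=(H,R_{\max},|S|,|\mathcal A|)$.

- **Linearly parameterized dynamics.** States $x_t\in\mathbb R^{n_S}$ and inputs $u_t\in\mathbb R^{n_{\mathcal A}}$ satisfy
$$x_{t+1}=A\phi(x_t)+Bu_t+w_t,$$
with IID noise $w_t\sim\mathcal N(0,\sigma^2I)$. Only $A$ and $B$ are unknown. The features $\phi(x)\in\mathbb R^{n_S}$ and the inputs have Euclidean norm at most $1$. We set $d=n_S+n_{\mathcal A}$ and $\mathcal T=(H,R_{\max},n_S,n_{\mathcal A},\|A\|_{\rm F},\|B\|_{\rm F})$.

## 4. Algorithm

The algorithm of Abbeel and Ng takes an accuracy $\alpha>0$ and two sample sizes, $N_T$ and $k_1$. The teacher's policy $\pi_T$ is arbitrary.

1. Collect $N_T$ trials of $\pi_T$, and let $\hat U_M(\pi_T)$ be their average return. Set $i=1$.
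2. Fit a model $\hat M^{(i)}$ to every transition collected so far.
3. Choose a policy $\pi^{(i)}$ whose utility in $\hat M^{(i)}$ is within $\alpha/8$ of optimal.
4. Collect $k_1$ trials of $\pi^{(i)}$ in $M$, and let $\hat U_M(\pi^{(i)})$ be their average return.
5. Output $\pi^{(i)}$ if $\hat U_M(\pi^{(i)})\ge\hat U_M(\pi_T)-\alpha/2$. If not, increase $i$ by one and repeat from step 2.

For discrete dynamics, step 2 uses the empirical transition frequencies, with an arbitrary distribution at unvisited state-action pairs. For linearly parameterized dynamics, it minimizes

$$\sum_{(x,u,x')}\|x'-\hat A\phi(x)-\hat Bu\|_2^2+\frac1{\kappa^2}\big(\|\hat A\|_{\rm F}^2+\|\hat B\|_{\rm F}^2\big),$$

where the sum runs over the observed transitions. As in the original analysis, $\sigma$ and $\kappa$ are fixed positive constants.

## 5. Main theorem

**Theorem 3.** *Let $M$ have discrete or linearly parameterized dynamics, and let $\alpha>0$ and $\delta\in(0,1)$. There is a threshold $m=O(\mathrm{poly}(\frac1\alpha,\frac1\delta,\mathcal T))$ with the following property. For every teacher $\pi_T$ and all $N_T,k_1\ge m$, with probability at least $1-\delta$ the algorithm stops after $N$ iterations and outputs a policy $\pi$, where*

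$$U_M(\pi)\ge U_M(\pi_T)-\alpha\qquad\text{and}\qquad N\le2d.$$

This contains Theorem 3 of Abbeel and Ng (2005), whose bound on $N$ is an unspecified polynomial in $\frac1\alpha$, $\frac1\delta$ and $\mathcal T$. We have not optimized the threshold, which is given in Eqn. (4). It grows as $\alpha^{-8}$, so it does not recover the lower-degree sample sizes in their Lemma 6 for discrete systems. Appendix B shows that its dependence on $1/\delta$ can be made polylogarithmic.

The proof establishes two facts.

1. In each of the first $2d$ iterations, the squared error of the model, *summed* over all its training inputs, is bounded independently of $N_T$ and $k_1$ (Section 6.2).
2. In at least one of these iterations, the training inputs already cover every direction that the new policy or the teacher uses (Section 6.3).

In that iteration the model evaluates both policies accurately. The new policy is nearly as good as the teacher's in the model, so it is nearly as good in the real system, and the algorithm stops.

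## 6. Discrete and linearly parameterized systems

### 6.1. Preliminaries

We first write both classes as linear regression. Encode a transition $(s,a,s')$ by an input $z\in\mathbb R^d$ and an output $y$, and define a parameter matrix $\Theta$ and constants $\lambda,v,c$ as follows.

| | Discrete | Linearly parameterized |
|---|---|---|
| $z$ | indicator vector of $(s,a)$ | $\phi(x)$ stacked on $u$ |
| $y$ | indicator vector of $s'$ | $x'$ |
| $\Theta$ | row $(s,a)$ is $P(\cdot\mid s,a)$ | $[A\;\;B]^\top$ |
| $\lambda$ | $0$ | $1/\kappa^2$ |
| $v$ | $1$ | $n_S\sigma^2$ |
| $c$ | $\sqrt{\lvert S\rvert}/2$ | $1/(\sqrt{2\pi}\sigma)$ |

In both cases $\|z\|_2^2\le2$ and $y=\Theta^\top z+w$. Given the trial up to and including $(s,a)$, the noise satisfies $\mathrm Ew=0$ and $\mathrm E\|w\|_2^2\le v$.

Stack the training inputs, outputs and noise vectors as the rows of $Z$, $Y$ and $W$, so that $Y=Z\Theta+W$. The parameter $\hat\Theta$ of the fitted model $\hat M$ satisfies

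$$Z^\top(Y-Z\hat\Theta)=\lambda\hat\Theta.\tag{1}$$

For linearly parameterized dynamics these are the normal equations. For discrete dynamics they say that each transition count equals the visit count times the estimated probability, which also holds at unvisited pairs.

Let $\Delta=\hat\Theta-\Theta$. At input $z$, the true and fitted next-state distributions are within variational distance $c\|\Delta^\top z\|_2$. This follows from Cauchy–Schwarz in the discrete case and from Proposition 2 in the other. Call $\frac1H\sum_{t=0}^{H-1}z_tz_t^\top$ the *Gram matrix* of a trial. Its trace, and hence its Frobenius norm, is at most $2$. If $\Sigma(\pi)$ denotes its expectation under $\pi$ in $M$, then Lemma 1 and Cauchy–Schwarz give, for every model and every policy,

$$|U_{\hat M}(\pi)-U_M(\pi)|\le cH\bar R\,\|\Delta\|_{\Sigma(\pi)}.\tag{2}$$

For the analysis, we let the algorithm run for exactly $2d$ iterations, whether or not the test in step 5 succeeds. This changes nothing up to the first success. Put $\pi^{(0)}=\pi_T$. For $0\le j\le2d$, *batch* $j$ consists of the $m_j$ trials of $\pi^{(j)}$, where $m_0=N_T$ and $m_j=k_1$ otherwise. Let $\hat\Sigma_j$ be the average Gram matrix of batch $j$, and let $\Sigma_j=\Sigma(\pi^{(j)})$. We write $Z^{(i)}$ and $\Delta^{(i)}$ for $Z$ and $\Delta$ in iteration $i$, which uses batches $0,\dots,i-1$.

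Finally, define

$$b=\frac{(2d+1)(5+Hdv)}{\delta},\qquad
\beta=\begin{cases}b+2d&\text{(discrete)},\\(1+\kappa^2)\big(b+\lambda\|\Theta\|_{\rm F}^2\big)&\text{(linearly parameterized)},\end{cases}\tag{3}$$

$$\eta=\min\Big\{1,\ \frac{\alpha}{16\bar R},\ \frac1{9\beta^2}\Big(\frac{\alpha}{8cH\bar R}\Big)^4\Big\},\qquad m=\frac b{\eta^2}.\tag{4}$$

Then $m$ is bounded by a polynomial in $\frac1\alpha$, $\frac1\delta$ and $\mathcal T$. From now on we assume $N_T,k_1\ge m$.

### 6.2. Accuracy of the model on the training data

The following lemma establishes Fact 1. Everything after it is deterministic.

**Lemma 4.** *With probability at least $1-\delta$, for all $0\le j\le2d$ and $1\le i\le2d$,*

$$\begin{array}{rl}
\text{(i)}&|\hat U_M(\pi^{(j)})-U_M(\pi^{(j)})|\le\alpha/16,\\[2pt]
\text{(ii)}&\Sigma_j\preceq\hat\Sigma_j+\eta I,\\[2pt]
\text{(iii)}&\|Z^{(i)}\Delta^{(i)}\|_{\rm F}^2+\|\Delta^{(i)}\|_{\rm F}^2\le\beta.
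\end{array}$$

*Proof.* Let $Z_{jt}$ and $W_{jt}$ hold the inputs and noise vectors of batch $j$ at time $t$, with one row per trial. Let $\Pi_{jt}$ be the orthogonal projection onto the column space of $Z_{jt}$, which has dimension at most $d$.

Condition on $\pi^{(j)}$, on the earlier batches, and on every trial of batch $j$ up to its state and action at time $t$. This fixes $\Pi_{jt}$. The rows $w_r$ of $W_{jt}$ come from different trials, so they are conditionally independent with mean zero. Under this conditioning,

$$\mathrm E\|\Pi_{jt}W_{jt}\|_{\rm F}^2=\sum_r(\Pi_{jt})_{rr}\,\mathrm E\|w_r\|_2^2\le v\,\mathrm{tr}\,\Pi_{jt}\le dv.$$

Now collect all the errors in one random variable:

$$\Phi=\sum_{j=0}^{2d}\Big[\frac{m_j}{\bar R^2}\big(\hat U_M(\pi^{(j)})-U_M(\pi^{(j)})\big)^2+m_j\|\hat\Sigma_j-\Sigma_j\|_{\rm F}^2+\sum_{t=0}^{H-1}\|\Pi_{jt}W_{jt}\|_{\rm F}^2\Big].$$

Given $\pi^{(j)}$, the trials of batch $j$ are IID. By the formula for the variance of a sample mean, the first two terms in the bracket have expectations at most $1$ and $4$. Thus $\mathrm E\Phi\le(2d+1)(5+Hdv)=\delta b$, and Markov's inequality gives $\Phi\le b$ with probability at least $1-\delta$.

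Suppose that $\Phi\le b$. Since $m_j\ge b/\eta^2$, each utility estimate is off by at most $\bar R\eta\le\alpha/16$, and $\|\hat\Sigma_j-\Sigma_j\|_{\rm F}\le\eta$. This proves (i) and (ii).

For (iii), fix $i$ and drop the superscript. Eqn. (1) reads $Z^\top Z\Delta+\lambda\Delta=Z^\top W-\lambda\Theta$. Take the inner product with $\Delta$, split the rows into blocks, and use $Z_{jt}=\Pi_{jt}Z_{jt}$:

$$\begin{aligned}
\|Z\Delta\|_{\rm F}^2+\lambda\|\Delta\|_{\rm F}^2
&=\sum_{j<i}\sum_{t<H}\langle\Pi_{jt}W_{jt},Z_{jt}\Delta\rangle-\lambda\langle\Theta,\Delta\rangle\\
&\le\tfrac12\big(b+\|Z\Delta\|_{\rm F}^2\big)+\tfrac\lambda2\big(\|\Theta\|_{\rm F}^2+\|\Delta\|_{\rm F}^2\big).
\end{aligned}$$

The second line applies $|\langle X,X'\rangle|\le\frac12(\|X\|_{\rm F}^2+\|X'\|_{\rm F}^2)$ to each term, so it holds however $\Delta$ depends on the noise. Rearranging gives

$$\|Z\Delta\|_{\rm F}^2+\lambda\|\Delta\|_{\rm F}^2\le b+\lambda\|\Theta\|_{\rm F}^2.$$

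For linearly parameterized dynamics, multiplying by $1+\kappa^2$ gives (iii). For discrete dynamics, each of the $d$ rows of $\Delta$ is a difference of two probability vectors. Hence $\|\Delta\|_{\rm F}^2\le2d$, and (iii) follows again. □

### 6.3. Bound on the number of iterations until the model is accurate

We now establish Fact 2, by choosing an iteration in which the determinant of the accumulated Gram matrices grows little.

**Lemma 5.** *Suppose that (ii) and (iii) of Lemma 4 hold. Then there is an $i\in\{1,\dots,2d\}$ such that*

$$|U_{\hat M^{(i)}}(\pi^{(j)})-U_M(\pi^{(j)})|\le\alpha/8\qquad\text{for all }0\le j\le i.$$

*Proof.* For $1\le i\le2d+1$, let $G_i=\eta I+\sum_{j<i}\hat\Sigma_j$. Then $\det G_1\ge\eta^d$. Also $\mathrm{tr}\,G_{2d+1}\le d+2(2d+1)\le9d$, so $\det G_{2d+1}\le9^d$ by the AM–GM inequality. The $2d$ ratios $\det G_{i+1}/\det G_i$ therefore have product at most $(9/\eta)^d$. Fix an $i$ whose ratio is at most $3/\sqrt\eta$.

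The eigenvalues of $G_i^{-1/2}G_{i+1}G_i^{-1/2}$ are all at least $1$, and their product is this ratio. So none of them exceeds $3/\sqrt\eta$. For $j\le i$ we obtain

$$\Sigma_j\ \preceq\ G_{i+1}\ \preceq\ \frac3{\sqrt\eta}\,G_i\ \preceq\ 3\sqrt\eta\,\big(I+Z^{(i)\top}Z^{(i)}\big).$$

The first step is (ii). The last holds because $Z^{(i)\top}Z^{(i)}=\sum_{l<i}m_lH\hat\Sigma_l$ and $m_lH\ge1/\eta$. By (iii) and Eqn. (4),

$$\|\Delta^{(i)}\|_{\Sigma_j}^2\le3\sqrt\eta\,\beta\le\Big(\frac{\alpha}{8cH\bar R}\Big)^2,$$

and Eqn. (2) completes the proof. □

### 6.4. Proof of Theorem 3

*Proof.* Assume the conclusions of Lemma 4, which hold with probability at least $1-\delta$, and take $i$ from Lemma 5. Applying that lemma with $j=i$, then the choice of $\pi^{(i)}$ in step 3, and then the lemma with $j=0$, we get

$$U_M(\pi^{(i)})\ \ge\ U_{\hat M^{(i)}}(\pi^{(i)})-\frac\alpha8\ \ge\ U_{\hat M^{(i)}}(\pi_T)-\frac{2\alpha}8\ \ge\ U_M(\pi_T)-\frac{3\alpha}8.$$

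By (i), it follows that $\hat U_M(\pi^{(i)})\ge\hat U_M(\pi_T)-\alpha/2$. So the test in step 5 succeeds in iteration $i$ if it has not succeeded before, and $N\le2d$.

The output $\pi=\pi^{(N)}$ has passed this test. Using (i) once more,

$$U_M(\pi)\ge U_M(\pi_T)-\frac\alpha2-\frac{2\alpha}{16}\ge U_M(\pi_T)-\alpha.\qquad\square$$

## References

Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NIPS 24*.

Abbeel, P., & Ng, A. Y. (2005). Exploration and apprenticeship learning in reinforcement learning. *Proc. ICML*. Long version, with appendix.

Dean, S., Mania, H., Matni, N., Recht, B., & Tu, S. (2020). On the sample complexity of the linear quadratic regulator. *Foundations of Computational Mathematics*.

Huang, J., Chen, J., Zhao, L., Qin, T., Jiang, N., & Liu, T.-Y. (2022). Towards deployment-efficient reinforcement learning: Lower bound and optimality. *Proc. ICLR*. arXiv:2202.06450.

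Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., & Sun, W. (2020). Information theoretic regret bounds for online nonlinear control. *NeurIPS 33*. arXiv:2006.12466.

Kearns, M., & Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*.

Ross, S., & Bagnell, J. A. (2012). Agnostic system identification for model-based reinforcement learning. *Proc. ICML*. arXiv:1203.1007.

Vemula, A., Song, Y., Singh, A., Bagnell, J. A., & Choudhury, S. (2023). The virtues of laziness in model-based RL: A unified objective and algorithms. *Proc. ICML*. arXiv:2303.00694.

Zheng, Y., & Li, N. (2020). Non-asymptotic identification of linear dynamical systems using multiple trajectories. arXiv:2009.00739.

## A. Proofs for Section 2

*Proof of Lemma 1.* Let $U_t$ be the expected return of $\pi$ when the first $t$ transitions follow $P$ and the rest follow $\hat P$. Then $U_0=U_{\hat M}(\pi)$ and $U_H=U_M(\pi)$. The processes defining $U_t$ and $U_{t+1}$ both follow $M$ up to $(s_t,a_t)$, and they differ only in how $s_{t+1}$ is drawn. The expected reward from time $t+1$ onward is the same function of $s_{t+1}$ in both, with values in $[0,\bar R]$. The means of such a function under two distributions differ by at most $\bar R$ times their variational distance. Hence

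$$|U_{t+1}-U_t|\le\bar R\,\mathrm E\big[d_{\rm var}\big(P(\cdot|s_t,a_t),\hat P(\cdot|s_t,a_t)\big)\,\big|\,\pi,M\big].$$

Summing over $t$ gives the lemma. □

*Proof of Proposition 2.* Let $\rho=\|\mu_1-\mu_2\|_2$, which we may assume is positive. The first density exceeds the second exactly on the half-space of points closer to $\mu_1$. The variational distance is the difference between the two probabilities of this half-space, namely $\mathrm P(|g|\le\rho/2)$ for $g\sim\mathcal N(0,\sigma^2)$. The density of $g$ is at most $1/(\sqrt{2\pi}\sigma)$, which gives the bound. □

## B. Polylogarithmic dependence on $1/\delta$

This refinement is not needed for Theorem 3. Section 6 uses only two properties of $b$: that $b\ge1$, and that $\mathrm P(\Phi>b)\le\delta$. Let $n$ be the dimension of $y$, let $J=(2d+1)(1+d^2+Hdn)$, and let $\tau=\max\{1,\sigma\}$. We show that $b=2\tau^2J\log(2J/\delta)$, which exceeds $1$, also has the second property.

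Expand each $\|\hat\Sigma_j-\Sigma_j\|_{\rm F}^2$ entry by entry. Write $\|\Pi_{jt}W_{jt}\|_{\rm F}^2=\sum_q\|q^\top W_{jt}\|_2^2$, where $q$ runs over the Gram–Schmidt basis of the columns of $Z_{jt}$, padded with zero vectors to have $d$ members. Then $\Phi$ is a sum of $J$ squares $X^2$.

Under the conditioning used for the corresponding term in Lemma 4, each $X$ has the form $\sum_rq_r\xi_r$, with fixed weights satisfying $\sum_rq_r^2\le1$. The $\xi_r$ are independent and centered, and they are either all $\mathcal N(0,\sigma^2)$ or each confined to an interval of length $2$. The Gaussian tail bound in the first case, and Hoeffding's inequality in the second, give $\mathrm P(X^2>2\tau^2\ell)\le2e^{-\ell}$ for every $\ell>0$. Taking $\ell=\log(2J/\delta)$ and a union bound gives $\mathrm P(\Phi>b)\le\delta$.

With this value of $b$ in Eqns. (3) and (4), Theorem 3 holds with $m=O(\mathrm{poly}(\frac1\alpha,\log\frac1\delta,\mathcal T))$.
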